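# A Cube-Root Barrier for Complex Multilinear Form Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Li and Zhang showed that a complex multilinear form of degree $d$, with dimensions $n_1\le\cdots\le n_d$, can be maximized over the $m$-th roots of unity or the unit circle with an approximation ratio of order $(n_1\cdots n_{d-2})^{-1/2}$, however large the last two dimensions are. We prove that the exponent $1/2$ cannot be brought below $1/3$ in polynomial time, for any fixed $d\ge3$ and $m$, unless 3SAT with $M$ clauses has a randomized algorithm of running time $2^{O(M^{1-\delta})}$ for some $\delta>0$. The hard instances are unbalanced: their last two dimensions are superpolynomial in the others. They belong to a class that we call equal-gain selection forms, and for this class we give a deterministic algorithm with ratio $4^{-d}(n_1\cdots n_{d-2})^{-1/3}$. Under the same hypothesis, the exponent of this class is therefore exactly $1/3$. For arbitrary forms, the interval between $1/3$ and $1/2$ remains open.

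**Keywords:** polynomial optimization, complex tensor, roots of unity, hardness of approximation, multiplicity code.

**Mathematics Subject Classification:** 90C59, 90C60, 68Q17, 15A69.

## 1 Introduction

Optimization over unit-modulus variables arises in radar code design and beamforming, where only phases can be chosen, often from a finite set. The basic model has a multilinear objective, and other polynomial objectives are commonly relaxed to it. Bilinear forms admit constant approximation ratios, by Alon and Naor [3] for signs and by Huang and Zhang [17] in the complex case. For degree $d\ge3$, He et al. [14] in the binary case and Jiang et al. [19] in the complex case obtained ratios of order $(n_1\cdots n_{d-2})^{-1/2}$. A distinctive feature of these guarantees is that the two largest dimensions do not appear. Khot and Naor [20] gained a factor $\sqrt{\log n}$ for binary cubic forms. Fu et al. [9] obtained logarithmic gains for complex models, and Hsieh et al. [16] matched the bound of [20] by semidefinite relaxations.

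The published lower bounds are far from these ratios. Håstad's theorem [12] excludes constant ratios for cubic forms unless P = NP. Håstad and Venkatesh [13], see also [20], exclude the ratio $2^{-(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial algorithms. Random cubic forms give integrality gaps of about $n^{1/4}$ for constant-degree sum-of-squares relaxations; see [16]. There is also a square-root lower bound for computing the $L_1$ diameter of a convex body [20], but it concerns bodies given by an oracle.

We ask how small the exponent can be in a guarantee of the type proved in [19]. Assuming that 3SAT needs nearly exponential randomized time, we show that it is at least $1/3$ (Theorem 5.2). To the best of our knowledge, this is the first worst-case lower bound for such guarantees that passes the exponent $1/4$ suggested by random instances. We also show that $1/3$ is attained on the class of forms produced by the reduction (Theorem 3.3). The lower bound relies on the last two dimensions being very large. It says nothing about tensors with equal dimensions, or about spherical constraints.

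The exponent arises as follows. Two large blocks of variables can simulate a sum of maxima, in which each term selects one of many linear functions of the remaining variable $x\in\mathbb C^n$. Suppose each of these functions involves a fraction $\theta$ of the coordinates. Then two simple strategies compete: copying one of the functions earns roughly a fraction $\theta$ of the ideal value, and a random $x$ earns roughly $(\theta n)^{-1/2}$. They balance at $\theta=n^{-1/3}$. We must therefore encode an unsatisfiable formula so that *every* $x$ earns at most about $\theta$. The usual argument by pairwise correlations only reaches $\sqrt\theta$, which corresponds to the exponent $1/4$. We get past it with a hyperplane test for multiplicity codes, and a repetition theorem that loses almost nothing in the exponent.

## 2 Models, notations, and organization

Write $[n]=\{1,\dots,n\}$. Let $\Omega_m$ be the set of $m$-th roots of unity and $\Omega_\infty$ the unit circle. Unless stated otherwise, $d\ge3$ and $m\in\{3,4,\dots,\infty\}$ are fixed. For a multilinear form $L$ on $\mathbb C^{n_1}\times\cdots\times\mathbb C^{n_d}$ with $n_1\le\cdots\le n_d$, the model is

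$$
(L_m)\qquad \max\ \operatorname{Re}L(x^1,\dots,x^d)\quad\text{s.t.}\quad x^k\in\Omega_m^{n_k},\ k=1,\dots,d.
$$

Its optimal value is $v(L_m)$. The maximum of $|L|$ over the polydiscs $\|x^k\|_\infty\le1$ is denoted by $\|L\|$.

**Definition 2.1** An algorithm has *approximation ratio* $\tau$ if it returns a number in $[\tau v(L_m),v(L_m)]$, with probability at least $2/3$ if it is randomized.

An algorithm that finds a feasible solution of value at least $\tau v(L_m)$ is a special case. Our lower bound uses the following assumption.

**Hypothesis 2.2** *There is no $\delta>0$ for which a bounded-error randomized algorithm decides 3SAT formulas with $M$ clauses in time $2^{O(M^{1-\delta})}$.*

This follows from the randomized exponential time hypothesis and the sparsification lemma [18]. Weakened hypotheses of this kind are discussed in [7].

**Lemma 2.3** *From any point $(x^1,\dots,x^d)$ of the polydiscs, one can compute in polynomial time a feasible solution of $(L_m)$ with value at least $2^{-d}|L(x^1,\dots,x^d)|$. In particular, $2^{-d}\|L\|\le v(L_m)\le\|L\|$.*

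*Proof.* Rotate $x^1$ so that $L$ becomes nonnegative, and halve all the vectors. Every coordinate now lies in the convex hull of $\Omega_m$; for $m=\infty$, use $\Omega_4$. The objective is real-affine in each coordinate. So the coordinates can be moved to vertices, one at a time, without decreasing it. □

Section 3 introduces selection forms and the algorithm. Section 4 constructs the test, and Section 5 turns it into hard instances. Three algebraic lemmas are proved in the appendix.

**Table 1: The results for $(L_m)$, with $\Pi=n_1\cdots n_{d-2}$**

| Section | Instances | Theorem | Approximation ratio |
|---|---|---|---|
| – | all forms | [19] | order $\Pi^{-1/2}$ is achievable |
| 3.2 | equal-gain selection forms | 3.3 | $4^{-d}\Pi^{-1/3}$ is achievable |
| 5.2 | equal-gain selection forms, hence all forms | 5.2 | $\Pi^{-1/3+\epsilon}$ is not, under Hypothesis 2.2 |

## 3 Selection form optimization

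### 3.1 Selection by two blocks of variables

Let $J$ be a power of two, and let $w_1,\dots,w_J\in\{\pm1\}^J$ be the rows of a Hadamard matrix.

**Definition 3.1** Let $a^k_{bj}\in\mathbb C^{n_k}$ be given for $k\in[d-2]$, $j\in[J]$, and $b$ in a finite set of *blocks*. Their *selection form* is

$$
L(x^1,\dots,x^{d-2},y,z)=\frac1{J^2}\sum_b\sum_{j=1}^J\Big(\prod_{k=1}^{d-2}(a^k_{bj})^{\mathrm T}x^k\Big)(w_j^{\mathrm T}y_b)(w_j^{\mathrm T}z_b),
$$

where $y=(y_b)$ and $z=(z_b)$ with $y_b,z_b\in\mathbb C^J$. It is *equal-gain* if, within each vector $a^k_{bj}$, all nonzero entries have the same modulus.

**Lemma 3.2** *For fixed $x^1,\dots,x^{d-2}$, the maximum of $|L|$ over $y$ and $z$ in the polydiscs is*

$$
S(x^1,\dots,x^{d-2}):=\sum_b\max_j\prod_{k=1}^{d-2}\big|(a^k_{bj})^{\mathrm T}x^k\big|,
$$

*and maximizers can be found in polynomial time.*

*Proof.* Orthogonality gives $\sum_j|w_j^{\mathrm T}y_b|^2=J\|y_b\|^2\le J^2$, and likewise for $z_b$. The Cauchy–Schwarz inequality then gives $|L|\le S$. For equality, take a maximizing index $j$ in each block. Put $y_b=w_j$, and let $z_b$ be $w_j$ times a suitable phase. □

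### 3.2 Selection form with equal gains

The algorithm evaluates a list of candidates that contains the data vectors themselves. This idea comes from algorithms for matrix norms by Guth et al. [11] and by Hopkins and Tiegel [15].

**Theorem 3.3** *For equal-gain selection forms, given by their vectors $a^k_{bj}$, a deterministic polynomial-time algorithm finds a feasible solution of $(L_m)$ with value at least $4^{-d}(n_1\cdots n_{d-2})^{-1/3}v(L_m)$.*

*Proof.* Put $\Pi=n_1\cdots n_{d-2}$ and $C=3^{(d-2)/2}$. Evaluate $S$ at the following candidates, and let $Y$ be the largest value found:

1. all tuples whose $k$-th vector belongs to a polynomial-size 4-wise independent family in $\{\pm1\}^{n_k}$ [2];
2. all tuples $\big(\overline{a^k_{bj}}/\|a^k_{bj}\|_\infty\big)_k$ with nonzero factors.

Let $x_*=x^1\otimes\cdots\otimes x^{d-2}$ come from a maximizer of $S$ on the polydiscs, so that $S$ equals $\|L\|$ there. Choose a maximizing $j$ in each block, and discard the blocks that contribute zero. Write $\bigotimes_k a^k_{bj}=\lambda_be_b$, where $\lambda_b>0$ and $e_b$ has $s_b$ entries of modulus one and zeros elsewhere. Then

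$$\|L\|=\sum_b\lambda_b|e_b^{\mathrm T}x_*|.$$

For a 4-wise independent sign vector $\xi$ we have $\mathsf E|a^{\mathrm T}\xi|^4\le3\|a\|^4$. Hölder's inequality gives $\mathsf E|a^{\mathrm T}\xi|\ge\|a\|/\sqrt3$. Averaging over the first list of candidates yields

$$
\sum_b\lambda_b\sqrt{s_b}\le CY. \tag{1}
$$

By (1), the blocks with $s_b\le\Pi^{2/3}$ contribute at most $\sum\lambda_bs_b\le C\Pi^{1/3}Y$.

For the other blocks, (1) gives $\sum\lambda_b\le C\Pi^{-1/3}Y$. Their contribution equals $f^{\mathrm T}x_*$, where $f=\sum\zeta_b\lambda_be_b$ for suitable phases $\zeta_b$. Each $\overline{e_b}$ is the tensor product of a candidate in the second list, so $|f^{\mathrm T}\overline{e_b}|\le Y$. Hence

$$
\|f\|^2\le\sum\lambda_b|f^{\mathrm T}\overline{e_b}|\le C\Pi^{-1/3}Y^2,\qquad
|f^{\mathrm T}x_*|\le\sqrt\Pi\,\|f\|\le\sqrt C\,\Pi^{1/3}Y.
$$

Thus $\|L\|\le2C\Pi^{1/3}Y$. Lemmas 3.2 and 2.3 turn the best candidate into a feasible solution, with overall ratio $(2^{d+1}C)^{-1}\Pi^{-1/3}$. Finally $2^{d+1}C<4^d$, and the slack absorbs finite-precision errors. □

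## 4 A hyperplane test with nearly optimal soundness

Fix an integer $K\ge7$ and define the constants

$$
\kappa=5K^2+K,\qquad r=15\kappa^2+1,\qquad D=8K^2r.
$$

Let $\varphi$ be a 3SAT formula with $M$ clauses. Throughout, $M$ is large enough in terms of $K$, and implied constants may depend on $K$.

### 4.1 Encoding a formula

Let $W\ge4$ be the smallest power of two with $W^r\ge4M$. Put $h=4rW$, and let $\mathbb F$ be a prime field with $4h<|\mathbb F|\le8h$. A polynomial of degree less than $|\mathbb F|$ that vanishes at all points of an affine hyperplane is divisible by the equation of that hyperplane. We use this fact freely. Degrees are total degrees.

The following arithmetization uses routing as in [24] and vanishing certificates as in [5].

**Lemma 4.1** *In polynomial time one can compute a set $T\subset\mathbb F^r$ containing $0$, an integer $e$, and a polynomial map $\Phi(X,(Y_t)_{t\in T})$ with $X\in\mathbb F^r$ and $Y_t\in\mathbb F^e$, such that $|T|,e=O(\log M)$ and the following hold.*

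*(1) The map $\Phi$ has degree at most $h$ in $X$ and at most $3$ in $(Y_t)$.*

*(2) The formula $\varphi$ is satisfiable if and only if some polynomial map $f:\mathbb F^r\to\mathbb F^e$ of degree at most $h$ satisfies $\Phi(X,(f(X+t))_{t\in T})\equiv0$.*

The remaining parameters are

$$
A=\lfloor h^{1/(7K^2)}\rfloor,\quad N=A^K,\quad B=rAN,\quad s=\lceil h/A\rceil,\quad \Delta=A^{r-1},
$$

$$
\ell=N^{5K},\qquad \alpha=4A^2/N,\qquad \Theta=A^{\kappa^2}.
$$

For large $M$ we have

$$
A^{7K^2}\le h\le A^{8K^2},\qquad M\le A^D,\qquad B\le N^2,\qquad 2B<|\mathbb F|,\qquad \Delta=\Theta^{15}. \tag{2}
$$

Each of $A^3$, $B$, $4h+2$ and $N^{3K}$ is at most $\Theta$.

**Points and hyperplanes.** Write $X=(X',X_r)$ and let $P=[N]^{r-1}\times[2B]\subset\mathbb F^r$. Let $\mathcal U$ consist of the hyperplanes

$$
X_r=\beta^{\mathrm T}X'+c,\qquad \beta\in[A]^{r-1},\ c\in[B].
$$

There are $\Delta B$ of them. Each contains exactly $N^{r-1}$ points of $P$, and each point lies on at most $\Delta$ of them. The number of incident pairs is $\Delta|P|/2$. We call $(-\beta,1)$ the *normal* of the hyperplane.

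**Labels.** The *jet* of a polynomial at a point is its Taylor expansion there, truncated to degrees less than $s$. Encoding by jets is the multiplicity code of [22]. A *label* of $u\in\mathcal U$ is a family $g=(g^t)_{t\in T}$. Here $g^t:\mathbb F^r\to\mathbb F^e$ is a polynomial map of degree at most $h$, taken modulo the $s$-th power of the equation of $u+t$. We use four notions.

- The *symbol* $g[p]$ at $p\in u\cap P$ is the collection of the jets of $g^t$ at $p+t$, for $t\in T$. It is well defined.
- The *core* of $g$ is the map $X\mapsto(g^t(X+t))_{t\in T}$ restricted to $u$, regarded as a polynomial map in $X'$.
- The label is *valid* if $\Phi(X,(g^t(X+t))_t)=0$ for all $X\in u$.
- Labels $g$ of $u$ and $\tilde g$ of $\tilde u$ are *compatible* if $g^t=\tilde g^{t'}$ on $(u+t)\cap(\tilde u+t')$ for all $t,t'\in T$.

Validity and compatibility depend only on the cores. Given $u$, the symbol $g[p]$ determines the jet of the core at $p'$.

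Expanding in powers of the equation of the hyperplane shows that a label consists of at most $e|T|s(h+1)^{r-1}$ field elements. Since $h^r=O(M)$, it has

$$
O(M\log^3M/A)=O(M^{1-\delta})\ \text{ bits},\qquad \delta:=1/(9K^2r). \tag{3}
$$

If $\varphi$ is satisfiable, take $f$ from Lemma 4.1 and put $g^t=f$ on every hyperplane. These *honest* labels are valid and pairwise compatible. Their symbol at $p$ does not depend on the hyperplane.

### 4.2 Two hyperplanes

A *list family* $\mathcal L$ assigns a set $\mathcal L(p)$ of at most $\ell$ symbols to each $p\in P$. A label $g$ of $u$ is *rich* for $\mathcal L$ if $g[p]\in\mathcal L(p)$ for at least a fraction $\alpha$ of the points of $u\cap P$. The threshold $\alpha$ is close to $1/N$, and hence to the density of a hyperplane in $P$.

**Lemma 4.2** *For any list family and any $u\in\mathcal U$, the rich labels of $u$ have at most $\Theta$ different cores.*

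The proof combines the Wronskian method of [10] with the pruning argument of [21]; see [6] for related multivariate results. The bound does not depend on $r$, which is what allows us to have $\Delta=\Theta^{15}$.

**Lemma 4.3** *Let $u_1,\dots,u_R$ be hyperplanes, $R\ge3$, any three of which have linearly independent normals. Let $\phi_1,\dots,\phi_R$ be polynomial maps of degree at most $h$ with $\phi_i=\phi_j$ on $u_i\cap u_j$. Then some polynomial map of degree at most $h$ equals $\phi_i$ on $u_i$ for every $i$.*

The next proof adapts the transitivity argument of Raz and Safra [26].

**Theorem 4.4** *Suppose $\varphi$ is unsatisfiable, and let $\mathcal L_1,\mathcal L_2$ be list families. At most $N^{-3K}\Delta^2$ pairs $(u_1,u_2)\in\mathcal U^2$ have valid and compatible labels $g_1,g_2$ that are rich for $\mathcal L_1$ and $\mathcal L_2$, respectively.*

*Proof.* For $i=1,2$, let $V_i$ consist of the hyperplanes paired with the cores of their valid $\mathcal L_i$-rich labels. Join compatible elements of $V_1$ and $V_2$ by an edge. Lemma 4.2 gives $|V_i|\le\Theta^2\Delta$. If the theorem fails, there are more than $\Delta^2/\Theta$ edges.

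A linear subspace of dimension at most three contains at most $A^3$ of the normals, because its elements are determined by three coordinates. Therefore

$$
\text{at most }\Theta^3\text{ elements of }V_i\text{ have their normal in such a subspace.} \tag{4}
$$

*Incompatible elements of $V_1$ have at most $\Theta^4$ common neighbors.* Indeed, some difference $g^t-\tilde g^{t'}$ of their polynomials is not identically zero on $Z=(u+t)\cap(\tilde u+t')$. This affine subspace has codimension at most two. If a common neighbor lies on the hyperplane $u'$, the difference vanishes on $Z\cap u'$. There are two cases.

- The equation of $u'$ is constant on $Z$. Then the normal of $u'$ annihilates the direction space of $Z$.
- Otherwise $Z\cap u'$ is a hyperplane of $Z$. The difference vanishes on at most $h$ such hyperplanes, and the normal of $u'$ annihilates the direction space of one of them.

So the normal of $u'$ lies in one of $h+1$ subspaces of dimension at most three, and (4) proves the claim.

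For $y\in V_2$, let $\deg(y)$ be its degree, and let $\operatorname{inc}(y)$ count the ordered incompatible pairs among its neighbors. The Cauchy–Schwarz inequality and the claim give

$$
\sum_y\deg(y)^2\ge\frac{\Delta^3}{\Theta^4}=\Theta^{11}\Delta^2,\qquad
\sum_y\operatorname{inc}(y)\le\Theta^8\Delta^2.
$$

Since $|V_2|\le\Theta^2\Delta$, some $y$ satisfies

$$\deg(y)^2>2\Theta^2\operatorname{inc}(y)+4\Theta^{12}.$$

Draw $R=4h+2\le\Theta$ neighbors $(u_i,g_i)$ of this $y$, independently and uniformly. The probability that two of them are incompatible is less than $1/4$. By (4), the probability that some normal lies in the span of two others is at most $\Theta^6/\deg(y)<1/2$. Fix an outcome in which neither event occurs.

Lemma 4.3 gives a map $f$ of degree at most $h$ with $f=g_i^0$ on $u_i$ for all $i$. For $t\in T$, compatibility shows that $g_i^t-f$ vanishes on $(u_i+t)\cap u_j$ for all $j\ne i$. These are more than $h$ distinct hyperplanes of $u_i+t$. Hence $g_i^t=f$ on $u_i+t$.

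By validity, $\Phi(X,(f(X+t))_t)$ vanishes on all $R$ hyperplanes $u_i$. Its degree is at most $4h<R$, so it is identically zero. Lemma 4.1 now shows that $\varphi$ is satisfiable, a contradiction. □

### 4.3 Many hyperplanes

A *block* is a tuple $b=(u_1,\dots,u_D)\in\mathcal U^D$. A *block label* is a tuple $g=(g_1,\dots,g_D)$ of valid, pairwise compatible labels of these hyperplanes. For $p=(p_1,\dots,p_D)\in P^D$, write $p\in b$ if $p_i\in u_i$ for all $i$. In that case put $g[p]=(g_1[p_1],\dots,g_D[p_D])$.

The following statement is in the spirit of parallel repetition [25]. We prove it directly, because we cannot afford to lose a constant factor in the exponent.

**Theorem 4.5** *Suppose $\varphi$ is unsatisfiable. Choose a block label $g_b$ for each block $b$ in an arbitrary set of blocks, called labeled. For each $p\in P^D$, let $\Sigma(p)$ be a set of at most $N^{2D}$ symbol tuples. If $b$ is a uniform block and $p$ is a uniform point of $b$, then*

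$$
\Pr\big[b\text{ is labeled and }g_b[p]\in\Sigma(p)\big]=O\big(N^{-(1-5/K)D}\big).
$$

*Proof.* The pair $(b,p)$ is uniform among $(\Delta|P|/2)^D$ incident pairs.

Consider a sequence $z=((p_1,\sigma_1),\dots,(p_i,\sigma_i))$ of points and symbols. Let $\nu(z)$ count the labeled blocks whose $j$-th hyperplane contains $p_j$ and has symbol $\sigma_j$ there, for all $j\le i$. When $\nu(z)>0$ and $i<D$, define

$$
\mathcal L_z(p')=\{\sigma:\ \nu(z,(p',\sigma))\ge\nu(z)/\ell\},\qquad p'\in P.
$$

Different symbols at $p'$ are counted on disjoint sets of blocks, so $\mathcal L_z$ is a list family.

For an incident pair $(b,p)$ with $b$ labeled, put $\sigma=g_b[p]$. Let $z_i$ be the sequence of the first $i$ pairs $(p_j,\sigma_j)$. Call the index $i$ a *hit* if $\sigma_i\in\mathcal L_{z_{i-1}}(p_i)$. Call it *rich* if the $i$-th label of $g_b$ is rich for $\mathcal L_{z_{i-1}}$. We divide the pairs with $\sigma\in\Sigma(p)$ into three cases.

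*Case 1: $\nu(z_D)\le(\Delta/N^3)^D$.* There are at most $|P|^DN^{2D}$ choices for $(p,\sigma)$, and each leaves $\nu(z_D)$ choices for $b$. This case has probability at most $(2/N)^D$.

Outside Case 1, we have $\nu(z_0)/\nu(z_D)<(BN^3)^D\le N^{5D}$. The numbers $\nu(z_i)$ are nonincreasing, and they drop by a factor greater than $\ell=N^{5K}$ at every index that is not a hit. So fewer than $D/K$ indices fail to be hits.

*Case 2: at least $(1-3/K)D$ indices are hits but are not rich.* Condition on $b$ and reveal $p_1,p_2,\dots$ in order. Whether $i$ is rich is decided before $p_i$ is revealed. If it is not rich, it is a hit with conditional probability less than $\alpha$. Since $\alpha=4N^{-(1-2/K)}$, this case has probability at most

$$
2^D\alpha^{(1-3/K)D}=O\big(N^{-(1-5/K)D}\big).
$$

*Case 3: neither of the above.* Then at least $2D/K$ indices are rich, so there are $D/K$ disjoint pairs of rich indices. Fix $(p,\sigma)$ with $\sigma\in\Sigma(p)$, and fix these pairs of indices; the latter can be done in at most $D!$ ways. All the list families $\mathcal L_{z_{i-1}}$ are now determined, independently of $b$.

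By Theorem 4.4, each pair of rich indices allows at most $N^{-3K}\Delta^2$ choices of its two hyperplanes. Every other index $i$ allows at most $\Delta$ choices, because $p_i\in u_i$. This case therefore has probability at most

$$
\frac{|P|^DN^{2D}\cdot D!\cdot N^{-3D}\Delta^D}{(\Delta|P|/2)^D}=D!\,(2/N)^D.
$$

Adding the three bounds completes the proof. □

## 5 Hardness of multilinear form optimization

### 5.1 Trilinear form

For vectors $a_{bj}\in\{0,\pm1\}^n$, put

$$
S(x)=\sum_b\max_j|a_{bj}^{\mathrm T}x|,\qquad S^*=\max_{x\in\{\pm1\}^n}S(x).
$$

We first encode symbols by characters, which produces far too many coordinates. We then keep a random sample of them. The sampling argument is the one used for subspaces of $L_1$ [27].

**Theorem 5.1** *For every integer $K\ge7$ there are $\delta>0$ and a randomized algorithm with the following properties. Given a 3SAT formula with a sufficiently large number $M$ of clauses, it runs in time $2^{O(M^{1-\delta})}$. It outputs a number $V>0$ and vectors $a_{bj}\in\{0,\pm1\}^n$, where $M^{3K}\le n\le M^{O(1)}$. With probability at least $0.9$:*

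*(1) if the formula is satisfiable, then $S^*\ge V$;*

*(2) if it is unsatisfiable, then $S^*\le n^{-1/3+2/K}\,V$.*

*Proof.* **Construction.** Use the blocks and block labels of Section 4.3. Encode symbol tuples injectively as bit strings of a common length, polynomial in $M$. Let $\mathcal X$ be the set of pairs $(p,\xi)$, where $p\in P^D$ and $\xi$ is a bit string of that length. For a block $b$ with block label $g$, define

$$
\phi_{b,g}(p,\xi)=\begin{cases}(-1)^{\xi\cdot g[p]}&\text{if }p\in b,\\0&\text{otherwise.}\end{cases}
$$

Its support has density $\theta=(2B)^{-D}$ in $\mathcal X$. Put

$$
n=MN^{2D}/\theta,\qquad V=\tfrac12n\theta|\mathcal U|^D.
$$

Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $\mathcal X$, and let $a_{bg}=(\phi_{b,g}(\omega_l))_{l\in[n]}$. Add zero vectors so that every block has the same number $J$ of vectors, with $J$ a power of two and $J\ge n$.

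By (3), we may take $\log J=O(M^{1-\delta})$. There are polynomially many blocks, and validity and compatibility can be checked in polynomial time. This gives the running time. By (2), and since $2r\le A$ for large $M$,

$$
M^{3K}\le N^{3D}\le n\le N^{(3+3/K)D}. \tag{5}
$$

**Satisfiable formulas.** Let $\sigma(p)$ be the honest symbol tuple at $p$. For $\omega_l=(p,\xi)$, put $x_l=(-1)^{\xi\cdot\sigma(p)}$. Selecting the honest label in every block gives $S(x)\ge\sum_lY_l$, where $Y_l$ counts the blocks that contain the point of $\omega_l$.

The $Y_l$ are independent, lie in $[0,\Delta^D]$, and have mean $\theta|\mathcal U|^D=(\Delta/2)^D$. By Chebyshev's inequality, $S^*\ge V$ except with probability at most $2^{D+2}/n$.

**Unsatisfiable formulas.** Let $\mathcal F$ be the set of functions

$$
\phi=|\mathcal U|^{-D}\sum_b\pm\phi_{b,g_b},
$$

where each block either chooses a label and a sign or contributes zero. Interchanging the two maxima gives

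$$
S^*=|\mathcal U|^D\max_{\phi\in\mathcal F}\sum_{l=1}^n|\phi(\omega_l)|. \tag{6}
$$

Fix $\phi\in\mathcal F$, and choose $\chi:\mathcal X\to\{\pm1\}$ with $\chi\phi=|\phi|$. Define

$$
\hat\chi_p(\sigma)=\mathsf E_\xi\big[\chi(p,\xi)(-1)^{\xi\cdot\sigma}\big],\qquad
\Sigma(p)=\{\sigma:\ |\hat\chi_p(\sigma)|\ge N^{-D}\}.
$$

Parseval's identity gives $|\hat\chi_p(\sigma)|\le1$ and $|\Sigma(p)|\le N^{2D}$. Put $\gamma=N^{-(1-5/K)D}$. Counting unlabeled blocks as zero, Theorem 4.5 yields

$$
\mathsf E_\omega|\phi(\omega)|\le\theta\,\mathsf E_b\,\mathsf E_{p\in b}\big|\hat\chi_p(g_b[p])\big|
\le\theta\big(N^{-D}+O(\gamma)\big)=O(\theta\gamma). \tag{7}
$$

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. Symmetrization and the contraction principle [23, Lemma 6.3 and Theorem 4.12], applied to the 1-Lipschitz map $|\cdot|$, give

$$
\mathsf E\max_{\phi\in\mathcal F}\sum_l|\phi(\omega_l)|
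\le n\max_{\phi\in\mathcal F}\mathsf E|\phi|+4\,\mathsf E\max_{\phi\in\mathcal F}\Big|\sum_l\varepsilon_l\phi(\omega_l)\Big|. \tag{8}
$$

The last maximum splits over the blocks and equals $|\mathcal U|^{-D}S(\varepsilon)$. Given the sample, let $n_b$ be the number of sampled points lying in $b$. Each vector of this block has at most $n_b$ nonzero entries. The maximal inequality for subgaussian variables gives

$$
\mathsf E_\varepsilon\max_j|a_{bj}^{\mathrm T}\varepsilon|\le\sqrt{2n_b\ln(2J)}.
$$

We have $\mathsf En_b=n\theta=MN^{2D}$ and $\ln(2J)\le M$. By Jensen's inequality, the last term of (8) is $O(\sqrt{n\theta M})=O(n\theta N^{-D})$.

Together, (6)–(8) show that $\mathsf ES^*=O(\gamma V)$. By Markov's inequality, $S^*=O(\gamma V)$ with probability at least $0.9$. Finally,

$$
\Big(\frac13-\frac2K\Big)\Big(3+\frac3K\Big)=1-\frac5K-\frac6{K^2}.
$$

So (5) gives $\gamma=o(n^{-1/3+2/K})$, which proves (2). □

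### 5.2 Multilinear form of any fixed degree

We can now prove the main result.

**Theorem 5.2** *Fix $d\ge3$, $m\in\{3,4,\dots,\infty\}$, $\epsilon>0$ and $c\ge0$. Under Hypothesis 2.2, $(L_m)$ has no randomized polynomial-time algorithm with approximation ratio*

$$
\tau=(n_1\cdots n_{d-2})^{-1/3+\epsilon}\,(\log n_d)^{-c}.
$$

*This remains true for equal-gain selection forms given by vectors with entries in $\{0,\pm1\}$. It also holds for real forms with binary variables, that is, for $m=2$.*

*Proof.* Choose $K\ge7$ with $2/K+c/(3K)<\epsilon$, and apply Theorem 5.1. Form the selection form $L$ whose blocks are the tuples $(b_1,\dots,b_{d-2})$. Its choices within a block are the tuples $(j_1,\dots,j_{d-2})$, and its $k$-th vector is $a_{b_kj_k}$.

This form is equal-gain and has $n_1=\cdots=n_{d-2}=n\le n_{d-1}=n_d$. Its full tensor can be written down in time $2^{O(M^{1-\delta})}$. By Lemma 3.2,

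$$
\|L\|=\Big(\max_{\|x\|_\infty\le1}S(x)\Big)^{d-2}.
$$

The function $S$ is a seminorm. Splitting $x$ into real and imaginary parts shows that the inner maximum lies between $S^*$ and $2S^*$. By Lemma 2.3, with probability at least $0.9$,

$$
v(L_m)\ \begin{cases}\ge2^{-d}V^{d-2}&\text{if the formula is satisfiable,}\\[2pt]\le\big(2n^{-1/3+2/K}V\big)^{d-2}&\text{otherwise.}\end{cases}
$$

The same bounds hold for $m=2$, because the value $(S^*)^{d-2}$ is attained with all variables in $\{\pm1\}$.

We have $\log n_d=O(M)=O(n^{1/(3K)})$. By the choice of $K$, the first bound multiplied by $\tau$ exceeds the second for large $M$. An algorithm with ratio $\tau$ thus decides satisfiability with probability at least $0.6$, in total time $2^{O(M^{1-\delta})}$. Repetition reduces the error, contradicting Hypothesis 2.2. □

Theorems 3.3 and 5.2 together give a sharp threshold.

**Corollary 5.3** *Assume Hypothesis 2.2, and fix $d\ge3$ and $m\in\{3,4,\dots,\infty\}$. For equal-gain selection forms given by their vectors, a ratio of order $(n_1\cdots n_{d-2})^{-\eta}$ is achievable in polynomial time if and only if $\eta\ge1/3$.*

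For arbitrary tensors we have not determined the threshold. Under Hypothesis 2.2, it lies between $1/3$ and the exponent $1/2$ of [19]. Theorem 3.3 shows that a lower bound above $1/3$ would need instances outside the equal-gain selection class.

## A Proofs of the lemmas

**Proof of Lemma 4.1.** Repeating literals if necessary, assume that each clause has three. Let $G=\{0,\dots,W-1\}^r$, and let $\mathbf e_1,\dots,\mathbf e_r$ be the coordinate vectors. Give each clause its own cell $X\in G$ whose first coordinate is divisible by four. Place its three variable occurrences at $X$, $X+\mathbf e_1$ and $X+2\mathbf e_1$. Let $\pi$ be a permutation of $G$ that cycles through the occurrences of each variable and fixes the unused cells.

Binary expansion identifies $G$ with $\{0,1\}^\mu$, where $\mu=r\log_2W$. By Beneš routing [4], one can compute in polynomial time a factorization $\pi=\pi_1\circ\cdots\circ\pi_{2\mu-1}$ into permutations that each change at most one bit. Thus $\pi_i(X)-X$ always belongs to

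$$
T=\{0\}\cup\{\pm2^j\mathbf e_k:\ 0\le j<\log_2W,\ k\in[r]\}.
$$

Consider functions $z_0,\dots,z_{2\mu-1}:G\to\mathbb F$, subject to the following equations for $X\in G$:

- $z_i(X)=z_{i-1}(\pi_i(X))$ for $1\le i\le 2\mu-1$;
- $z_{2\mu-1}(X)=z_0(X)$;
- $z_0(X)^2=z_0(X)$;
- if $X$ is the cell of a clause, the product of its three negated literals, evaluated by $z_0$, is zero.

These equations say that $z_0$ is Boolean, is constant on the occurrences of each variable, and satisfies every clause. So they are solvable exactly when $\varphi$ is satisfiable.

They form $2\mu+2$ families $\Psi_j(X,(z_i(X+t))_{i,t})=0$, each of degree at most three in the values of the $z_i$. The coefficients are functions on $G$, and at a given $X\in G$ no value outside $G$ is used. Extend the coefficients to polynomials of degree less than $W$ in each variable.

Put $Z(Y)=\prod_{a=0}^{W-1}(Y-a)$. Let the components of $f$ be the $z_i$ together with further polynomials $Q_{jk}$, and let $\Phi$ have the components

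$$
\Psi_j\big(X,(z_i(X+t))_{i,t}\big)-\sum_{k=1}^rZ(X_k)\,Q_{jk}(X).
$$

Property (1) is immediate. If these expressions vanish identically, restriction to $G$ solves the equations.

Conversely, interpolate a solution by polynomials of degree less than $W$ in each variable. Then each $\Psi_j$ becomes a polynomial of degree at most $4rW=h$ that vanishes on $G$. By [1, Theorem 1.1], it equals $\sum_kZ(X_k)Q_{jk}$ for polynomials $Q_{jk}$ of degree at most $h$. □

**Proof of Lemma 4.2.** Restriction to $u$ turns the list family into a set of at most $\ell$ jets at each $p\in[N]^{r-1}$. Let $\mathcal C$ be the set of vector-valued polynomials of degree at most $h$ in $r-1$ variables whose jet lies in these sets at a fraction at least $\alpha$ of the points. Every core in question belongs to $\mathcal C$, so it suffices to show that $|\mathcal C|\le\Theta$.

*Step 1: a Wronskian bound.* Let $E$ be a linear space of vector-valued polynomials of degree at most $h$, of dimension $R\le s/2$. Let $E_p$ be the subspace of elements whose jet at $p$ is zero. We claim that, for uniform $p\in[N]^{r-1}$,

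$$
\mathsf E_p\dim E_p\le\frac{2A}{N}R. \tag{9}
$$

Order the terms first by a monomial order and then by component. Choose a basis $\phi_1,\dots,\phi_R$ of $E$ with distinct leading terms. Say the leading term of $\phi_i$ has exponent $\mu_i$ and lies in component $c_i$.

Since $h<|\mathbb F|$, distinct exponents are distinct in $\mathbb F^{r-1}$. So there are polynomials $P_i$ of degree at most $R-1$ with $P_i(\mu_i)=1$ and $P_i(\mu_j)=0$ whenever $\mu_j\ne\mu_i$. Let $\vartheta=(X_1\partial_1,\dots,X_{r-1}\partial_{r-1})$, so that $P_i(\vartheta)X^\mu=P_i(\mu)X^\mu$. Consider

$$
\mathcal W=\det\big[P_i(\vartheta)\,\phi_{j,c_i}\big]_{i,j\in[R]},
$$

where $\phi_{j,c}$ is component $c$ of $\phi_j$.

No monomial in column $j$ exceeds $X^{\mu_j}$. Hence the coefficient of $X^{\mu_1+\cdots+\mu_R}$ in $\mathcal W$ is the determinant of the matrix that records the coefficients of $X^{\mu_j}$ in column $j$. Grouped by equal exponents, this matrix is block diagonal. Each block, ordered by component, is triangular with nonzero diagonal. Thus $\mathcal W\ne0$, and $\deg\mathcal W\le Rh$.

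A change of basis in $E$ multiplies $\mathcal W$ by a nonzero constant. Use a basis that extends one of $E_p$. Each $P_i(\vartheta)$ lowers the order of vanishing by at most $R-1$. Therefore $\mathcal W$ vanishes at $p$ to order at least $(s-R+1)\dim E_p\ge\frac s2\dim E_p$.

By the multiplicity version of the Schwartz–Zippel lemma [8], a nonzero polynomial of degree at most $Rh$ has average order of vanishing at most $Rh/N$ on $[N]^{r-1}$. Since $h\le As$, this proves (9).

*Step 2: the span of $\mathcal C$ is small.* Suppose that $\mathcal C$ contains $R=\lfloor2\ell/\alpha\rfloor+1$ linearly independent elements, and let $E$ be their span. We have $2\ell/\alpha<A^\kappa$ and $s\ge A^{7K^2-1}$, so $R\le s/2$.

If $R_p$ of these elements have their jet in the list at $p$, then $\dim E_p\ge R_p-\ell$. Averaging and using (9) gives

$$
\alpha R-\ell\le\frac{2A}{N}R\le\frac\alpha2R.
$$

This contradicts $R>2\ell/\alpha$. Hence $E^0=\operatorname{span}\mathcal C$ has dimension at most $2\ell/\alpha<A^\kappa$.

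*Step 3: pruning.* Draw independent uniform points $p_1,\dots,p_\kappa$, and put $E^i=(E^{i-1})_{p_i}$. By (9) and Markov's inequality, $\dim E^i>A^{-1}\dim E^{i-1}$ has conditional probability at most $2A^2/N=\alpha/2$.

Fix $\phi\in\mathcal C$. At each step, with conditional probability at least $\alpha/2$, the jet of $\phi$ is in the list and $\dim E^i\le A^{-1}\dim E^{i-1}$. So with probability at least $(\alpha/2)^\kappa$, we have $E^\kappa=0$ and $\phi$ matches the lists at all $\kappa$ points.

When $E^\kappa=0$, an element of $E^0$ is determined by its jets at these points. At most $\ell^\kappa$ elements can then match the lists. Taking expectations gives $|\mathcal C|(\alpha/2)^\kappa\le\ell^\kappa$, and so

$$|\mathcal C|\le(2\ell/\alpha)^\kappa\le A^{\kappa^2}=\Theta.\qquad\square$$

**Proof of Lemma 4.3.** Let $\lambda_i=0$ be the equation of $u_i$. Start with $f_1=\phi_1$. Suppose that $f_i$ has degree at most $h$ and equals $\phi_j$ on $u_j$ for all $j\le i$.

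On $u_{i+1}$, the difference $\phi_{i+1}-f_i$ vanishes on $u_j\cap u_{i+1}$ for $j\le i$. By the assumption on the normals, these are $i$ distinct hyperplanes of $u_{i+1}$. So on $u_{i+1}$ the difference equals $\lambda_1\cdots\lambda_i\psi$, for a polynomial map $\psi$ of degree at most $h-i$, with $\psi=0$ if $i>h$.

The map $f_{i+1}=f_i+\lambda_1\cdots\lambda_i\psi$ has degree at most $h$ and equals $\phi_j$ on $u_j$ for all $j\le i+1$. The lemma follows by induction. □
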